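\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bK}{\mathbf{K}}

\title{A Sharp Detection Boundary for Conditional Independence Tests\\ using Analytic Kernel Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

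\begin{abstract}
Tests that compare analytic kernel embeddings at $J$ random locations are consistent for every $J\geq1$. We determine how much dependence they can detect. For Gaussian kernels on $\R^D$, we obtain the detection boundary of the normalized test as a function of the sample size $n$, the number of locations and the ridge parameter, with exact constants on the logarithmic scale. For fixed $J$, a dependence of size $\varepsilon$ requires $\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$ observations in the worst case, and $\varepsilon^{-4+o(1)}$ for bounded data, even when the conditional means are known. The parametric exponent is reached at an explicit number of locations, of order $(\log n)^D$, and it is the normalization that makes this possible. We deduce a conditional independence test with estimated regressions and a chi-square threshold that attains the parametric rate up to logarithms. The same boundaries hold for the two-sample mean embedding test, which we also prove to be minimax optimal over H\"older classes of order at least $D/2$ with a fixed bandwidth.
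\end{abstract}

\section{Introduction}
Let $(X,Z,Y)$ be a random vector in $\R^D$. From $n$ independent copies, we wish to decide between
\[
H_0:~X\perp Y\mid Z\qquad\text{and}\qquad H_1:~X\not\perp Y\mid Z .
\]
This question underlies causal discovery and graphical modeling, and it cannot be answered reliably without some knowledge of the conditional laws \citep{shah,sutherland}. Kernel tests obtain this knowledge from regressions on $Z$. They then measure the size of a witness function $\Delta$, which vanishes identically exactly under $H_0$ \citep{kci,strobl}.

\citet{smr} evaluate $\Delta$ at only $J$ random locations, following a strategy developed for two-sample and independence testing \citep{chw,jit16,jit17,sv}. They normalize the resulting vector by its covariance plus a ridge $\delta$, in order to obtain a chi-square null distribution. A nonzero analytic function is nonzero almost everywhere, so one location already gives a consistent test; this argument goes back at least to \citet{bierens}. However, it does not say how many observations are needed to detect a dependence of a given size, nor how $J$, $\delta$ and the law of the locations should be chosen.

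In this paper, we answer these questions for Gaussian kernels. We measure dependence by the distance $d_2$ on which the test is built. We show that the smallest distance $\rho_n$ above which the oracle test has uniformly high power satisfies
\[
\log\frac1{\rho_n}\sim\min\left\{\frac{\log n}{2},\ \kappa\left(\frac{\log n}{\log\log n}+\min\Big\{(D!\,J)^{1/D},\ \frac{\log(1/\delta)}{\log\log n}\Big\}\right)\right\}
\]
for an explicit constant $\kappa$. A fixed number of locations therefore gives no polynomial rate at all, while $(\log n/2\kappa)^D/D!$ locations give the best possible exponent. We obtain a second formula for bounded data. We then construct a valid test with estimated regressions that works at the critical number of locations. Lastly, we transfer the boundaries to the two-sample problem, where no oracle is involved, and show that the same statistic becomes minimax optimal in $L^2$ when $J$ grows polynomially.

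\subsection{Related Work}
\citet{chw} and \citet{sv} prove that finitely many locations define a random metric, and \citet{smr} deduce consistency against each fixed alternative. \citet{jit16,jit17} bound the power from below in terms of the noncentrality parameter at the chosen locations, and maximize this bound to learn the locations. These works do not compare the noncentrality at random locations with a distance between distributions. That comparison is our main task, and we carry it out in both directions.

Uniform guarantees are known for other approximations of kernel tests. \citet{choi} and \citet{mukherjee} give numbers of random Fourier features that suffice for minimax rates, and \citet{chatalic} do so for Nystr\"om landmarks sampled from the data. Covariance normalization is known to improve full kernel tests \citep{hagrass}. In view of these works, it is natural that polylogarithmically many well-chosen features should suffice for a Gaussian kernel. Our locations come from an essentially arbitrary fixed law, which may be concentrated far from the dependence. For such locations we obtain necessary and sufficient conditions with matching constants.

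Our proofs reduce Gaussian features to polynomials, as in the flat limit of kernel interpolation \citep{driscoll,barthelme}, although here the bandwidth is fixed. The scale $\log n/\log\log n$ is familiar from the extrapolation of entire functions \citep{batenkov}, and Hermite functions were used as hard perturbations for Gaussian mixtures by \citet{kim}. The main new tool is a lower bound on the smallest singular value of nearly square random multivariate Vandermonde matrices. Stability results for least squares, such as \citet{cohen}, require much more oversampling and would not identify the constant.

\section{Background and Notations}
Let $W=(X,Z,Y)$ take values in $\R^D$, where $D=d_x+d_z+d_y$ is fixed. After rescaling, the kernel is $k(t,w)=e^{-\|t-w\|_2^2/2}$. It is the product of Gaussian kernels $k_{\mathcal X},k_{\mathcal Z},k_{\mathcal Y}$, and we denote its RKHS by $\cH$. For $t=(t^x,t^z,t^y)$, let
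\begin{equation}\label{eq:u}
u(t):=\big(k_{\mathcal X}(t^x,X)-\E[k_{\mathcal X}(t^x,X)|Z]\big)\,k_{\mathcal Z}(t^z,Z)\,\big(k_{\mathcal Y}(t^y,Y)-\E[k_{\mathcal Y}(t^y,Y)|Z]\big).
\end{equation}
The witness function of the law $P$ of $W$ is $\Delta(t):=\E u(t)$.

\textbf{Dependence measure.} For a fixed $\tau>0$, we use the distance $d_2$ of \citet{smr} with a Gaussian weight, and we set
\[
d(P):=\|\Delta\|_{L^2(\mathcal N(0,\tau^2\Id))},\qquad \kappa:=\tfrac12\log(1+\tau^{-2}).
\]
The distance $d(P)$ vanishes if and only if $H_0$ holds. It is at most $\|\Delta\|_{\cH}$, the quantity estimated by the test of \citet{kci}. We write $\cP$ for the set of all laws on $\R^D$, and $\cP_B$ for those supported in $[-B,B]^D$.

\textbf{Polynomials.} Let $\cQ_r$ be the space of polynomials of degree at most $r$ in $D$ variables, and $N_r=\binom{r+D}{D}$ its dimension. Then $r^D/D!\le N_r\le(r+D)^D/D!$. We write $\|q\|_2$ for the Euclidean norm of the coefficients of $q$, and $\nu$ for a multi-index. Constants $c,C>0$ may change from line to line and depend only on fixed parameters.

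\section{The detection boundary of analytic kernel tests}
We first state the boundary for the oracle statistic and explain the role of the normalization. We then treat estimated regressions and the two-sample problem, and we end with the consequences for the hyperparameters.

\subsection{Detection Criterion}
\begin{assumption}\label{ass:loc}
The locations $t_1,\dots,t_J$ are independent of the data and i.i.d.\ from a fixed law $\Gamma$ whose density is at most $Ce^{-c\|t\|_2}$.
\end{assumption}
This assumption is in force throughout. It covers every nondegenerate Gaussian law and the uniform law on any ball. Let $u_1,\dots,u_n$ be the functions \eqref{eq:u} computed from the observations, and define
\[
\bu_i:=(u_i(t_j))_{j\le J},\quad \bS_n:=\frac1n\sum_{i=1}^n\bu_i,\quad \Sigma_n:=\frac1n\sum_{i=1}^n\bu_i\bu_i^T,\quad T_n:=n\,\bS_n^T(\Sigma_n+\delta\,\Id)^{-1}\bS_n ,
\]
with a pseudo-inverse when $\delta=0$. This is the normalized statistic of \citet{smr} for $p=2$, with exact conditional means. The test rejects when $T_n$ exceeds the $(1-\alpha)$ quantile $\chi^2_{J,1-\alpha}$ of $\chi^2(J)$. For fixed $\alpha,\beta>0$ with $\alpha+\beta<1$, its \emph{detection radius} over a class $\mathcal C$ is
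\[
\rho_n(\mathcal C):=\sup\big\{d(P):\ P\in\mathcal C,\ \Prob_P(T_n>\chi^2_{J,1-\alpha})<1-\beta\big\}.
\]
The probability is over the data and the locations. The alternative is thus chosen before the locations are drawn, and cannot be tailored to vanish at them.

\subsection{The Boundary of the Oracle Statistic}
The parameters $J$ and $\delta$ may depend on $n$. We write
\[
M:=(D!\,J)^{1/D},\qquad \ell:=\log\log n,\qquad\log(1/0):=\infty .
\]

\begin{theorem}\label{thm:main}
Let $1\le J\le(\log n)^A$ for some fixed $A>0$, and let $\delta\in[0,1]$. Then
\[
\log\frac1{\rho_n(\cP)}=(1+o(1))\,\min\left\{\frac{\log n}{2},\ \kappa\left(\frac{\log n}{\ell}+\min\Big\{M,\ \frac{\log(1/\delta)}{\ell}\Big\}\right)\right\}.
\]
\end{theorem}

For fixed $J$, the radius is $\exp(-(\kappa+o(1))\log n/\log\log n)$. Equivalently, detecting every dependence of size $\varepsilon$ takes $\varepsilon^{-(1/\kappa+o(1))\log\log(1/\varepsilon)}$ observations. This is not caused by confounding: in our hard alternatives, $Z$ is independent of $(X,Y)$. These alternatives also converge to $\mathcal N(0,\Id)$ in total variation and in their first two moments. For bounded data the loss is smaller, but it remains polynomial.

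\begin{theorem}\label{thm:bounded}
Under the same conditions, for every fixed $B>0$,
\[
\rho_n(\cP_B)=n^{o(1)}\max\Big\{n^{-1/2},\ \ n^{-1/4}(\log n)^{-M/2},\ \ (\delta/n)^{1/4}\Big\}.
\]
The same formula holds when $d(P)$ is replaced by $\|\Delta\|_{\cH}$ in the definition of $\rho_n$.
\end{theorem}

With fixed $J$, the test thus needs $\varepsilon^{-4+o(1)}$ bounded observations. The oracle test based on the full RKHS norm needs $O(\varepsilon^{-2})$ observations and $O(\varepsilon^{-4})$ inner products. In the worst case, a fixed number of random locations does not improve the exponent of the total cost. Both theorems are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{The Role of the Normalization}
A witness function that behaves like a monomial of high degree $m$ is extremely small where the locations fall, and much larger at distance $\sqrt m$ from the origin. Normalization can recover such a signal, because
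\begin{equation}\label{eq:var}
T_n=n\sup_{a\in\R^J}\frac{(a^T\bS_n)^2}{a^T(\Sigma_n+\delta\,\Id)a},\qquad\text{with }0/0:=0 .
\end{equation}
If $a$ annihilates all polynomials of low degree at the locations, it removes most of the noise. Counting dimensions suggests that this is possible up to degree $M$ and no further. The next proposition makes the count stable. Let $V_r$ be the matrix with rows $(t_j^\nu)_{|\nu|\le r}$.

\begin{prop}\label{prop:vdm}
Fix $\eta\in(0,1)$. Let $J=N_r$ and $r^\pm:=r\pm\lceil\eta r\rceil$. With probability tending to one as $r\to\infty$, we have $\max_j\|t_j\|_2\le(\log r)^2$ and
\begin{itemize}
\item[(a)] $\|V_{r^-}\,q\|_2\ge e^{-Cr\log\log r}\|q\|_2$ for all $q\in\cQ_{r^-}$;
\item[(b)] $\|V_{r^+}^T\,a\|_2\ge e^{-Cr\log\log r}\|a\|_2$ for all $a\in\R^J$.
\end{itemize}
\end{prop}

The Taylor coefficients of the kernel decay like $e^{-cr\log r}$, so these losses are negligible. Part (a) gives our upper bounds and part (b) our lower bounds. The proof is in Appendix~\ref{app:vdm}.

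\subsection{A Test with Estimated Conditional Means}
The theorems above concern power. When $J$ grows and $\delta$ is very small, the level also needs attention, since normalization amplifies regression errors. We address this by replacing the identity in the ridge with the matrix $\bK:=(K(t_j,t_l))_{j,l\le J}$, where
\begin{equation}\label{eq:K}
K(t,t'):=e^{-\|t-t'\|_2^2/4}\prod_{i=1}^D\Big(2+2\,t^{(i)}t'^{(i)}+\tfrac14\big(t^{(i)}t'^{(i)}\big)^2\Big)
\end{equation}
and $t^{(i)}$ is the $i$-th coordinate of $t$.

We estimate $\E[h(X)|Z=z]$ by a linear smoother $\sum_l s_l(z)h(X'_l)$ built on an independent sample, with the same weights for every $h$. We do likewise for $Y$. The accuracy we need is expressed through the Hermite functions
\[
\psi_\nu(w):=\prod_i\frac{\mathrm{He}_{\nu_i}(\sqrt2\,w^{(i)})}{\sqrt{\nu_i!}}\,e^{-(w^{(i)})^2/2},
\]
which satisfy $|\psi_\nu|\le1$ \citep{indritz}.

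\begin{assumption}\label{ass:reg}
For every $\nu$, the estimates of $\E[\psi_\nu(X)|Z]$ and $\E[\psi_\nu(Y)|Z]$ have mean squared errors at most $\epsilon_X^2$ and $\epsilon_Y^2$, where $\max\{\epsilon_X,\epsilon_Y,\sqrt n\,\epsilon_X\epsilon_Y\}\le n^{-c_0}$ for a fixed $c_0>0$.
\end{assumption}

This is a product condition in the style of \citet{shah}. It is met by the usual rate $n^{-s/(2s+d_z)}$ when these regressions are uniformly smooth of order $s>d_z/2$. Let $\widetilde\bS_n$ and $\widetilde\Sigma_n$ be obtained by inserting the estimates into \eqref{eq:u}, and define
\[
\widetilde T_n:=n\,\widetilde\bS_n^T(\widetilde\Sigma_n+\lambda\bK)^{-1}\widetilde\bS_n .
\]

\begin{theorem}\label{thm:test}
Fix $\eta,A>0$. Let $J=\lceil(1+\eta)(\log n/2\kappa)^D/D!\rceil$ and $(\log n)^{-A}\le\lambda\le1$. Reject when $\widetilde T_n>\chi^2_{J,1-\alpha}$. Uniformly over the laws satisfying Assumption~\ref{ass:reg}, the rejection probability is at most $\alpha+o(1)$ under $H_0$, and it tends to one when $d(P)\ge C(\log n)^{(D+1)/2}/\sqrt n$.
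\end{theorem}

No condition on the tails of $P$ or on the covariance of the features is required. The proof is in Appendix~\ref{app:test}.

\paragraph{Total Complexity:} The test requires $2J=O((\log n)^D)$ scalar regressions and $O(nJ^2+J^3)$ further operations.

\subsection{The Two-Sample Problem}
Let $W$ and $W'$ be independent vectors in $\R^D$, $D\ge1$, and replace \eqref{eq:u} by $u(t):=k(t,W)-k(t,W')$. Then $T_n$ is the mean embedding statistic of \citet{chw}, written with an uncentered second moment. It involves no unknown quantity, and $\|\Delta\|_{\cH}$ is the maximum mean discrepancy.

\begin{theorem}\label{thm:two}
\emph{(i)} Theorems~\ref{thm:main} and~\ref{thm:bounded} hold for the two-sample statistic, with $\cP$ and $\cP_B$ read as classes of pairs of laws.

\emph{(ii)} Let $s\ge D/2$, $J=\lceil n^{2D/(4s+D)}\rceil$ and $\delta=0$. Reject when $T_n>J+\sqrt{2J/\alpha}$. This test has level $\alpha$ for every $n$ and every null distribution. Suppose that $W,W'$ have densities $p,p'$ on $[-B,B]^D$ lying between two fixed positive constants, and that $p-p'$ lies in a fixed H\"older ball of order $s$. There is a constant $C_1$ such that, for all large $n$, the power is at least $1-\beta$ whenever $\|p-p'\|_{L^2}\ge C_1n^{-2s/(4s+D)}$.
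\end{theorem}

The rate in (ii) is the minimax rate \citep{arias}. The Gaussian maximum mean discrepancy is known to attain it when the bandwidth shrinks with $n$ \citep{liyuan}. Here the bandwidth and $\Gamma$ are fixed, and only $J$ is tuned. The proof is in Appendix~\ref{app:two}.

\subsection{Hyperparameters}
\citet[Remark 3.8]{smr} observe that $J$ can stay fixed and that $\delta$ needs no tuning. This suffices for a fixed alternative, but not for uniform power. By Theorem~\ref{thm:main}, $\rho_n(\cP)=n^{-1/2+o(1)}$ if and only if
\[
J\ge(1-o(1))\,\frac1{D!}\Big(\frac{\log n}{2\kappa}\Big)^D\qquad\text{and}\qquad\log\frac1\delta\ge(1-o(1))\,\frac{\log n\,\log\log n}{2\kappa}.
\]
With $\delta=0$ and a fraction $x\in(0,1)$ of this number of locations, the radius is $n^{-x^{1/D}/2+o(1)}$. With $\delta\ge n^{-C}$, no polylogarithmic $J$ gives a polynomial rate. For bounded data, the two conditions become $J\ge(1-o(1))(\log n/2\ell)^D/D!$ and $\delta\le n^{-1+o(1)}$. None of these thresholds depends on $\Gamma$.

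\begin{remark}
Theorem~\ref{thm:main} also quantifies the benefit of learning the locations, as proposed by \citet{jit16}. The average of the $u_i$ is within $O_P(n^{-1/2})$ of $\Delta$ in $\cH$, hence uniformly, and $\sup|\Delta|\ge d(P)$. A location $t$ maximizing the absolute value of this average on half of the sample therefore has $|\Delta(t)|\ge d(P)-O_P(n^{-1/2})$. Testing at $t$ on the other half needs $O(\varepsilon^{-2})$ observations. One learned location is thus superpolynomially better than any fixed number of random ones.
\end{remark}

\paragraph{Conclusion.} We determined the detection boundary of normalized tests based on Gaussian embeddings at random locations, and obtained a valid conditional independence test at the critical number of locations. The results are worst-case and asymptotic, for a fixed dimension, bandwidth and location law, and in exact arithmetic. For conditional independence, the lower bounds concern the oracle statistic. Other analytic kernels and growing dimension are not covered.

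\clearpage
\appendix
\section*{Supplementary Material}
\section{Proofs}

\subsection{Polynomials and Feature Spaces}
We use three classical facts. Let $r\ge1$ and let $q\in\cQ_r$ be nonzero.
\begin{itemize}
\item[(P1)] For a fixed cube $Q$, $C^{-r}\|q\|_2\le\|q\|_{L^2(Q)}\le C^r\|q\|_2$ and $\sup_Q|q|\le Cr^D\|q\|_{L^2(Q)}$. This follows by expanding in Legendre polynomials.
\item[(P2)] If $qq'\in\cQ_r$, then $\|qq'\|_2\ge C^{-r}\|q\|_2\|q'\|_2$. This is Gelfond's inequality \citep[Section 1.6]{bombieri}.
\item[(P3)] In any cube $Q$, the set where $|q|\le x^r\sup_Q|q|$ has relative volume at most $4Dx$ \citep{brudnyi}.
\end{itemize}
On the cube $z+[0,1]^D$, (P1) and a translation give $\sup|q|\ge(C(1+\|z\|_2))^{-r}\|q\|_2$. Applying (P3) and summing over $z\in\mathbb Z^D$ with Assumption~\ref{ass:loc}, we get
\begin{equation}\label{eq:sb}
\Gamma\{t:|q(t)|\le x^r\|q\|_2\}\le Cx\qquad\text{for all }x>0,
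\end{equation}
where $C$ does not depend on $r$.

We treat the two classes together, with $\gamma:=1/2$ for $\cP$ and $\gamma:=1$ for $\cP_B$. The generating function of the Hermite polynomials \citep{bargmann} and the exponential series give
\begin{equation}\label{eq:exp}
k(t,w)=\sum_\nu\psi_\nu(w)\frac{t^\nu e^{-\|t\|_2^2/4}}{\sqrt{2^{|\nu|}\nu!}}=\sum_\nu w^\nu e^{-\|w\|_2^2/2}\,\frac{t^\nu e^{-\|t\|_2^2/2}}{\nu!}.
\end{equation}
Let $\omega_\nu^2:=\prod_i(\nu_i+1)(\nu_i+2)$, so that $\sum_\nu\omega_\nu^{-2}=1$. Let $\cF$ be the Hilbert space with orthonormal basis
\[
e_\nu(t):=c_\nu t^\nu e^{-\gamma\|t\|_2^2/2},\qquad c_\nu:=\frac{\omega_\nu}{\sqrt{2^{|\nu|}\nu!}}\ \text{ if }\gamma=\tfrac12,\qquad c_\nu:=\frac{\omega_\nu B^{|\nu|}}{\nu!}\ \text{ if }\gamma=1 .
\]
In both cases $c_\nu=|\nu|^{-\gamma|\nu|}e^{O(1+|\nu|)}$. We denote by $K$ the reproducing kernel of $\cF$, which is \eqref{eq:K} when $\gamma=1/2$. Its Gram matrix $\bK$ is invertible whenever the locations are distinct.

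By \eqref{eq:exp}, $\|k(\cdot,w)\|_{\cF}\le1$ for all $w\in\R^D$ if $\gamma=1/2$, and for all $w\in[-B,B]^D$ if $\gamma=1$. Since $u$ is a signed sum of four averages of such functions,
\begin{equation}\label{eq:u4}
\|u\|_{\cF}\le4\qquad\text{and}\qquad\bu_i\bu_i^T\preceq16\,\bK .
\end{equation}
In one dimension, a Gaussian moment computation gives
\begin{equation}\label{eq:mom}
\Big\|\frac{t^me^{-t^2/4}}{\sqrt{2^mm!}}\Big\|^2_{L^2(\mathcal N(0,\tau^2))}=\frac{e^{-2\kappa m}}{\sqrt{1+\tau^2}}\binom{2m}m4^{-m}.
\end{equation}
For $\gamma=1/2$, the norm of $e_\nu$ in $L^2(\mathcal N(0,\tau^2\Id))$ is therefore at most $\omega_\nu e^{-\kappa|\nu|}$. For $\gamma=1$, the $e_\nu$ are orthogonal in $\cH$ with norms $c_\nu\sqrt{\nu!}$ \citep{steinwart}. In each case, $\cF$ embeds continuously in the space just named.

\subsection{Proof of Proposition~\ref{prop:vdm}}\label{app:vdm}
We first show that, for every subset of the locations, few singular values are small. We then multiply by polynomials to turn one very small singular value into many, in the spirit of Cayley--Bacharach arguments \citep{eisenbud}.

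\begin{proof}
The bound on $\max_j\|t_j\|_2$ follows from a union bound, and we work on that event. For $1\le s\le J$, let $r(s)$ be the least integer $i\ge1$ with $N_i\ge s$. Then $r(s)\le Cs^{1/D}$ and $r(J)=r$. Put
\[
h(s):=2r(s)\log\frac{J\log r}{s}+\log J .
\]
The operator norm of $V_{r(s)}$ is at most $J(\log r)^{2r(s)}\le e^{h(s)}$. For $S\subset\{1,\dots,J\}$ of size $s$, let $V(S)$ consist of the rows of $V_{r(s)}$ indexed by $S$.

\emph{Few small singular values.} The product $\pi_S$ of the $s$ singular values of $V(S)$ equals the product of the distances from each row to the span of the previous rows. The distance for row $j$ is at least $|q(t_j)|$, where $q$ is a unit vector orthogonal to the previous rows. By \eqref{eq:sb} and successive conditioning, $\E\,\pi_S^{-1/(2r(s))}\le C^s$. By Markov's inequality, the probability that $\pi_S<e^{-sh(s)}$ for some $S$ is at most
\[
\sum_{s=1}^J\binom Js\Big(\frac{Cs}{J\log r}\Big)^s\le\sum_{s\ge1}\Big(\frac{eC}{\log r}\Big)^s\longrightarrow0 .
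\]
On the complementary event, since no singular value exceeds $e^{h(s)}$, we have for all $S$ and all $\vartheta\in(0,1)$:
\begin{equation}\label{eq:few}
\text{fewer than $\vartheta s$ singular values of $V(S)$ are smaller than $e^{-2h(s)/\vartheta}$.}
\end{equation}
We will also use $h(J)\le Cr\log\log r$ and $N_{\lceil\eta r\rceil}\ge\eta^DJ$.

\emph{Part (a).} Let $q\in\cQ_{r^-}$ be nonzero. The subspace $q\,\cQ_{\lceil\eta r\rceil}$ of $\cQ_r$ has dimension at least $\eta^DJ$. By \eqref{eq:few} for the square matrix $V_r$, it contains a nonzero $qq'$ with $\|V_r(qq')\|_2\ge e^{-Ch(J)}\|qq'\|_2$. The left side is at most $e^{h(J)}\|q'\|_2\|V_{r^-}q\|_2$. We conclude with (P2).

\emph{Part (b).} Given $a$, reorder the locations so that $|a_1|\ge\dots\ge|a_J|$, and set $a_{J+1}:=0$. This is allowed because \eqref{eq:few} holds for all subsets. Let $\Lambda:=\|V_{r^+}^Ta\|_2$ and $\vartheta:=\eta^D/2$. We claim that
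\begin{equation}\label{eq:step}
|a_{s'}|\le e^{Ch(s)}\big(\Lambda+|a_{s+1}|\big)\qquad\text{whenever }\vartheta s\le s'\le s\text{ and }r(s)+r(s')\le r^+ .
\end{equation}
We may assume $a_{s'}\ne0$. Note that $h(s')\le Ch(s)$. By \eqref{eq:few} for $\{1,\dots,s'\}$, there is a subspace of $\cQ_{r(s')}$ of dimension greater than $s'/2$ on which the map $q'\mapsto b:=(a_jq'(t_j))_{j\le s}$ satisfies
\[
\|b\|_2\ge|a_{s'}|\,e^{-Ch(s)}\|q'\|_2 .
\]
By \eqref{eq:few} for $S=\{1,\dots,s\}$, we have $\|V(S)^Tb\|_2\ge e^{-Ch(s)}\|b\|_2$ on a subspace of $\R^s$ of codimension less than $\vartheta s/2\le s'/2$. The image of the first subspace meets the second nontrivially. Hence there are $q\in\cQ_{r(s)}$ and $q'\in\cQ_{r(s')}$ of unit norm with
\[
\sum_{j\le s}a_jq(t_j)q'(t_j)\ge|a_{s'}|\,e^{-Ch(s)} .
\]
The same sum over all $j\le J$ is at most $\Lambda\|qq'\|_2\le\Lambda\sqrt J$ in absolute value. The sum over $j>s$ is at most $|a_{s+1}|e^{2h(s)}$ in absolute value. This proves \eqref{eq:step}.

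Let $2^I$ be the largest power of two not exceeding $\eta^DJ$, so that $r(2^I)\le\lceil\eta r\rceil$. Apply \eqref{eq:step} with $(s',s)=(2^i,2^{i+1}-1)$ for $0\le i<I$, and then with $(s',s)=(2^I,J)$. The values of $h$ involved sum to at most
\[
h(J)+C\sum_{i<I}\Big(2^{i/D}\log\frac{J\log r}{2^i}+\log J\Big)\le Cr\log\log r .
\]
Therefore $\|a\|_2\le\sqrt J\,|a_1|\le e^{Cr\log\log r}\Lambda$.
\end{proof}

\subsection{Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:bounded}}\label{app:upper}
Define the critical degree $m_*\ge\log n/(2\ell)$ by
\begin{equation}\label{eq:mstar}
e^{-2\gamma\ell m_*}=n^{-1}\max\{\delta,\ e^{-2\gamma\ell M}\}.
\end{equation}
The two theorems state that $\log(1/\rho_n)$ is equivalent to $\min\{\frac12\log n,\kappa m_*\}$ when $\gamma=1/2$, and to $\min\{\frac12\log n,\frac12\ell m_*\}$ when $\gamma=1$.

With probability tending to one, $\max_j\|t_j\|_2\le\ell^2$. We work on this event from now on. Given $m$ with $\log n/(2\ell)\le m\le C\log n$, we write $x\lessapprox y$ for $x\le e^{o(m\ell)}y$, uniformly in $P$. This notation absorbs $\ell^{Cm}$, $e^{C\ell^4}$ and powers of $\log n$. For $r$ of order $m$ we have $\log r\sim\ell$, and so
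\begin{equation}\label{eq:tail}
\Big(\sum_{|\nu|>r}c_\nu^2t^{2\nu}\Big)^{1/2}\lessapprox e^{-\gamma\ell r}\qquad\text{for }\|t\|_2\le\ell^2 .
\end{equation}

For $F\in\cF$ and $y:=(F(t_j))_{j\le J}$, define the seminorm $[F]:=(y^T(\bK+\delta\,\Id)^{-1}y)^{1/2}$. It satisfies $[F]\le\|F\|_{\cF}$. By \eqref{eq:var} and \eqref{eq:u4},
\begin{equation}\label{eq:pow}
4\sqrt{T_n/n}\ \ge\ \Big[\frac1n\sum_iu_i\Big]\ \ge\ [\Delta]-\Big\|\frac1n\sum_iu_i-\Delta\Big\|_{\cF}.
\end{equation}
The last norm has second moment at most $16/n$, and $\chi^2_{J,1-\alpha}\le J/\alpha$. Hence the power tends to one if $\Prob([\Delta]\le\theta)\to0$, where $\theta:=\sqrt{J\log n/n}$. The upper bounds on $\rho_n$ then follow from the next proposition, with $m=\min\{m_*,(1+1/\kappa)\log n\}$ and $\eta$ arbitrarily small.

\begin{prop}\label{prop:upper}
Fix $\eta\in(0,1/10)$ and let $\log n/(2\ell)\le m\le\min\{m_*,C\log n\}$. Then $\Prob([\Delta]\le\theta)\to0$ uniformly over
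\begin{itemize}
\item $P\in\cP$ with $d(P)>C\theta+e^{-\kappa(1-4\eta)m}$, when $\gamma=1/2$;
\item $P\in\cP_B$ with $\|\Delta\|_{\cH}>C\theta+e^{-(1/2-3\eta)m\ell}$, when $\gamma=1$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\bK'$ be the Gram matrix of the first $J-1$ locations and $y':=(\Delta(t_j))_{j<J}$. Put
\[
G:=\sum_{j<J}\big((\bK'+\delta\,\Id)^{-1}y'\big)_jK(t_j,\cdot),\qquad R:=\Delta-G,
\]
with $G=0$ if $J=1$. The function $R$ does not depend on $t_J$. Block inversion gives
\begin{equation}\label{eq:schur}
[\Delta]^2=y'^T(\bK'+\delta\,\Id)^{-1}y'+\frac{R(t_J)^2}{\delta+\sigma^2}\ \ge\ \|G\|_{\cF}^2+\frac{R(t_J)^2}{\delta+\sigma^2},
\end{equation}
where $\sigma^2:=\min_a\{\|K(t_J,\cdot)-\sum_{j<J}a_jK(t_j,\cdot)\|_{\cF}^2+\delta\|a\|_2^2\}$.

\emph{Bound on $\sigma$.} We show that, with probability tending to one,
\begin{equation}\label{eq:sigma}
\sigma^2\lessapprox\delta+e^{-2\gamma\ell(\min\{M,m\}-2\eta m)} .
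\end{equation}
If $M\le2\eta m$, take $a=0$ and use $K(t_J,t_J)\le e^{C\ell^4}$. Otherwise let $r:=\lfloor\min\{M,m\}\rfloor-D-1$, so that $N_r\le J-1$. Apply Proposition~\ref{prop:vdm}(a) to the first $N_r$ locations. It gives $a'$ with $\|a'\|_2\lessapprox1$ and $\sum_{j<J}a'_jt_j^\nu=t_J^\nu$ for all $|\nu|\le r^-$. Set $a_j:=a'_je^{\gamma(\|t_j\|_2^2-\|t_J\|_2^2)/2}$. The functional $F\mapsto F(t_J)-\sum_{j<J}a_jF(t_j)$ vanishes on $e_\nu$ for $|\nu|\le r^-$. By \eqref{eq:tail}, its norm is $\lessapprox e^{-\gamma\ell r^-}$. Since $r^-\ge\min\{M,m\}-2\eta m$, this proves \eqref{eq:sigma}.

\emph{Bound on the coefficients of $R$.} Write $R=\sum_\nu R_\nu e_\nu$ and $q(t):=\sum_{|\nu|\le m}R_\nu c_\nu t^\nu$. Since $q$ is independent of $t_J$, \eqref{eq:sb} gives $\|q\|_2\le\ell^m|q(t_J)|$ with probability at least $1-C/\ell$.

Suppose that these events hold and that $[\Delta]\le\theta$. By \eqref{eq:schur}, $\|G\|_{\cF}\le\theta$, and so $\|R\|_{\cF}\le5$. By \eqref{eq:schur}, \eqref{eq:sigma}, \eqref{eq:mstar} and $m\le m_*$,
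\[
|R(t_J)|\le\theta\sqrt{\delta+\sigma^2}\lessapprox e^{-\gamma\ell(1-2\eta)m}.
\]
By \eqref{eq:tail}, the same bound holds for $|q(t_J)|$, and hence for $\|q\|_2$. Thus
\begin{equation}\label{eq:coef}
|R_\nu|\,c_\nu\lessapprox e^{-\gamma\ell(1-2\eta)m}\qquad\text{for all }|\nu|\le m .
\end{equation}

\emph{Conclusion.} Let $\gamma=1/2$. For $|\nu|\le(1-3\eta)m$, \eqref{eq:coef} gives $|R_\nu|\lessapprox e^{-\eta m\ell/2}$, which is smaller than any exponential in $m$. For the other indices we use $|R_\nu|\le5$. For large $n$,
\[
d(P)\le C\|G\|_{\cF}+\sum_\nu|R_\nu|\,\omega_\nu e^{-\kappa|\nu|}\le C\theta+e^{-\kappa(1-4\eta)m}.
\]
Let $\gamma=1$. We use \eqref{eq:coef} for $|\nu|\le m$, and $c_\nu^2\nu!\lessapprox e^{-m\ell}$ for $|\nu|>m$. This gives
\[
\|R\|_{\cH}^2=\sum_\nu R_\nu^2c_\nu^2\,\nu!\lessapprox e^{-(1-4\eta)m\ell},\qquad\text{so}\qquad\|\Delta\|_{\cH}\le C\theta+e^{-(1/2-3\eta)m\ell}.
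\]
In both cases the hypothesis on $P$ is contradicted.
\end{proof}

\subsection{Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:bounded}}\label{app:lower}
We begin with a calibration lemma, which we always apply conditionally on the locations.

\begin{lemma}\label{lem:cal}
Let $\bu_i$ be i.i.d.\ vectors in $\R^J$, with $J\le(\log n)^C$ and a law depending on $n$. Let $\Sigma:=\E\bu_1\bu_1^T$, and let $\Omega\succeq0$ be deterministic with $\Sigma+\Omega$ invertible. Suppose that $v_i:=(\Sigma+\Omega)^{-1/2}\bu_i$ satisfies $\|v_i\|_2\le(\log n)^C$ and $n\|\E v_1\|_2^2\to0$. Then $T:=n\bS_n^T(\Sigma_n+\Omega)^{-1}\bS_n$ is $O_P(J)$. Moreover, any statistic $T'$ with $\sqrt{T'}\le\sqrt T+o_P(1)$ satisfies $\Prob(T'>\chi^2_{J,1-\alpha})\le\alpha+o(1)$.
\end{lemma}

\begin{proof}
We have $(\Sigma+\Omega)^{-1/2}(\Sigma_n+\Omega)(\Sigma+\Omega)^{-1/2}=\Id+E$, where $E$ is the centered average of the $v_iv_i^T$. Its Frobenius norm is $O_P((\log n)^C/\sqrt n)$. Let $\xi:=n^{-1/2}\sum_i(v_i-\E v_i)$, whose covariance is at most $\Id$. Then $\|\xi\|_2=O_P(\sqrt J)$ and $\sqrt T\le\|\xi\|_2+o_P(1)$.

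Put $x:=(\chi^2_{J,1-\alpha})^{1/2}$, which is bounded away from zero, and fix a small $e>0$. Let $\zeta$ be a centered Gaussian vector with the covariance of $\xi$. Lindeberg's replacement argument, applied to a smooth function of the norm that rises from $0$ to $1$ on $[x-2e,x-e]$, gives
\[
\Prob(\|\xi\|_2>x-e)\le\Prob(\|\zeta\|_2>x-2e)+Ce^{-3}(\log n)^C/\sqrt n .
\]
The variable $\|\zeta\|_2$ is stochastically dominated by a $\chi(J)$ variable, whose density is at most one. The right side is therefore at most $\alpha+2e+o(1)$.
\end{proof}

\paragraph{The reference law.} Let $H:=(\log n)^{A+2}$ and $P_0:=\mu^{\otimes D}$, where
\[
\mu:=(1-H^{-3})\,\mathcal N(0,1)+H^{-3}\mathcal N(0,H^2)\ \text{ if }\gamma=\tfrac12,\qquad\mu:=\mathrm{Unif}[-B,B]\ \text{ if }\gamma=1 .
\]
Let $Q:=[-H,H]^D$ in the first case and $Q:=[-B,B]^D$ in the second. The density of $P_0$ on $Q$ is at least $(\log n)^{-C}$.

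For $a\in\R^J$, let $\varphi:=\sum_ja_jk(t_j,\cdot)$. Under $P_0$ the conditional means in \eqref{eq:u} are constants. Hence $a^T\bu_1=\widetilde\varphi(W_1)$, where $\widetilde\varphi-\varphi$ is the sum of a function of $(z,y)$ and a function of $(x,z)$.

\begin{lemma}\label{lem:var}
Fix $\eta\in(0,1/10)$, and let $r$ be an integer with $\max\{M,\sqrt{\log n}\}\le r\le H$. With probability tending to one, for all $a\in\R^J$,
\[
\text{\emph{(i)}}\ \ \E_0\widetilde\varphi^2\ge r^{-2\gamma(1+6\eta)r}\|a\|_2^2,\qquad\quad\text{\emph{(ii)}}\ \ \|\widetilde\varphi\|_{L^\infty(P_0)}^2\le(\log n)^C\,\E_0\widetilde\varphi^2 .
\]
\end{lemma}

\begin{proof}
Let $\|a\|_2=1$ and $\Lambda(q):=\sum_ja_je^{-\gamma\|t_j\|_2^2/2}q(t_j)$. Since $N_r\ge J$, we may add independent locations, extend $a$ by zeros and apply Proposition~\ref{prop:vdm}(b). This gives
\begin{equation}\label{eq:big}
\max_{|\nu|\le r^+}|\Lambda(t^\nu)|\ge e^{-Cr\log\log r}.
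\end{equation}

\emph{Proof of (i) for $\gamma=1/2$.} The $\psi_\nu$ are orthogonal in $L^2(\R^D)$, with squared norm $\pi^{D/2}$. By \eqref{eq:exp} and \eqref{eq:big},
\[
\|\varphi\|_{L^2(\R^D)}^2=\pi^{D/2}\sum_\nu\frac{\Lambda(t^\nu)^2}{2^{|\nu|}\nu!}\ge r^{-(1+\eta+o(1))r}.
\]
The double difference $f(x,z,y)-f(x',z,y)-f(x,z,y')+f(x',z,y')$ is the same for $f=\varphi$ and $f=\widetilde\varphi$. If $\|x'\|_\infty,\|y'\|_\infty\in[H/2,H]$, its last three terms for $\varphi$ are $O(e^{-cH^2})$. We average over such $x',y'$ and bound the tail of $\varphi$ outside $Q$ in the same way. This yields
\[
\|\varphi\|_{L^2(\R^D)}\le C\|\widetilde\varphi\|_{L^2(Q)}+e^{-cH^2}.
\]
Since $r\log r=o(H^2)$, (i) follows.

\emph{Proof of (i) for $\gamma=1$.} In this part, $x,y$ denote the first coordinates of the $X$ and $Y$ components of $w$, and $t_x,t_y$ the matching coordinates of $t$. Let $\mathcal A:=(t_x-\partial_{t_x})(t_y-\partial_{t_y})$. The derivative $\partial_x\partial_y$ removes the centering terms, so
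\[
\Psi(w):=e^{\|w\|_2^2/2}\,\partial_x\partial_y\widetilde\varphi(w)=\sum_\nu\Lambda(\mathcal At^\nu)\frac{w^\nu}{\nu!}.
\]
Let $L:=\lceil\eta r\rceil$, $r_1:=r^++4L$ and $r_2:=r_1+L$. In one variable, a telescoping sum gives
\[
(\partial_t-t)\sum_{l=0}^{L-1}\frac{t^{i+1+2l}}{(i+1)(i+3)\cdots(i+1+2l)}=t^i-\frac{t^{i+2L}}{(i+1)(i+3)\cdots(i+2L-1)} .
\]
We use this identity in $t_x$ and in $t_y$. Every monomial of degree at most $r^+$ then equals $\mathcal Aq_1+q_2$ with $q_1,q_2\in\cQ_{r_1}$, where the absolute values of the coefficients sum to at most $L^2$ for $q_1$ and $3/L!$ for $q_2$. Hence $|\Lambda(q_2)|\le r^{-(\eta-o(1))r}$, which is negligible in \eqref{eq:big}. It follows that $|\Lambda(\mathcal At^\nu)|\ge r^{-o(r)}$ for some $|\nu|\le r_1$.

We also have $|\Lambda(\mathcal At^\nu)|\le\sqrt J(1+|\nu|)^2\ell^{2|\nu|+4}$ for all $\nu$. The Taylor polynomial $q$ of $\Psi$ of degree $r_2$ therefore satisfies
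\[
\|q\|_2\ge r^{-r_1-o(r)},\qquad\sup_Q|\Psi-q|\le r^{-r_2+o(r)}.
\]
Let $b:=(B^2-x^2)(B^2-y^2)$. By (P1), (P2) and integration by parts,
\[
C^{-r}\|q\|_2^2\le\int_Q\Psi\,q\,b^2=\int_Q\widetilde\varphi\ \partial_x\partial_y\big(e^{\|w\|_2^2/2}q\,b^2\big)\le C^r\|q\|_2\,\|\widetilde\varphi\|_{L^2(Q)} .
\]
Since $r_1=(1+5\eta+o(1))r$, (i) follows.

\emph{Proof of (ii).} The bound $|\psi_\nu|\le1$ shows that the $i$-th derivative of $e^{-x^2/2}$ is at most $\sqrt{i!}$ in absolute value. Hence $|\partial^\nu\widetilde\varphi|\le\sqrt{J\,\nu!}$. On any cube of fixed side, the Taylor polynomial of $\widetilde\varphi$ of degree $\lceil H^2\rceil$ therefore has error at most $e^{-H^2}$. The last inequality of (P1) is invariant under translation, and gives
\[
\sup_Q|\widetilde\varphi|\le CH^{2D}\big(\|\widetilde\varphi\|_{L^2(Q)}+e^{-H^2}\big).
\]
When $\gamma=1/2$, projecting a point of $\R^D$ onto $Q$ changes $\widetilde\varphi$ by at most $e^{-cH^2}$. By (i), these additive errors are negligible compared with $(\E_0\widetilde\varphi^2)^{1/2}$.
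\end{proof}

\paragraph{The alternatives.} Let $x,y$ again denote first coordinates. For an odd function $g$ with $|g|\le1/2$, define
\[
dP:=\big(1+g(x)\operatorname{sign}(y)\big)\,dP_0 .
\]
The laws of $(X,Z)$ and $(Y,Z)$ are the same as under $P_0$, so $a^T\bu_1=\widetilde\varphi(W_1)$ still holds. Moreover $a^T\Sigma a\ge\frac12\E_0\widetilde\varphi^2$. We apply Lemma~\ref{lem:var} with $r=\lceil M+\log n\rceil$, and then Lemma~\ref{lem:cal}. They show that the power is at most $\alpha+o(1)$, provided that
\begin{equation}\label{eq:nc}
n\,\mathbf\Delta^T(\Sigma+\delta\,\Id)^{-1}\mathbf\Delta\to0\ \text{ in probability},\qquad\text{where }\mathbf\Delta:=(\Delta(t_j))_{j\le J}.
\end{equation}
In that case $\rho_n\ge d(P)$ for large $n$.

The witness $\Delta$ is a product of functions of one coordinate each. One factor is
\[
\Delta_g(t):=\int e^{-(t-x)^2/2}g(x)\,d\mu(x).
\]
The others are bounded by one, and their norms in $L^2(\mathcal N(0,\tau^2))$ are bounded below, because $\mu$ is fixed or converges to $\mathcal N(0,1)$.

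\emph{The parametric term.} Take $g=\varepsilon\operatorname{sign}$ with $\varepsilon=n^{-1/2}/\log n$. By Cauchy--Schwarz, $(a^T\mathbf\Delta)^2\le\varepsilon^2\E_0\widetilde\varphi^2$. The quantity in \eqref{eq:nc} is thus at most $2n\varepsilon^2\to0$, and $\rho_n\ge c\,n^{-1/2}/\log n$.

\emph{The term in $m_*$.} We may assume $m_*\le(1+1/\kappa)\log n$, since otherwise the parametric term is the larger one. Fix $\eta\in(0,1/10)$ and let $m$ be the least odd integer above $(1+9\eta)m_*$.

For $\gamma=1/2$, take $g:=cH^{-4}\psi_m/\mu$, identifying $\mu$ with its density. We have $|\psi_m|\le1$. The bound $|\mathrm{He}_m(x)|\le(|x|+\sqrt m)^m$ also gives $|\psi_m(x)|\le e^{-x^2/4}$ for $|x|>H$. Hence $|g|\le1/2$ for a small constant $c$. By \eqref{eq:exp} and \eqref{eq:mom},
\[
\Delta_g(t)=cH^{-4}\sqrt\pi\,\frac{t^me^{-t^2/4}}{\sqrt{2^mm!}},\qquad d(P)\ge(\log n)^{-C}e^{-\kappa m}.
\]
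For $\gamma=1$, take $g(x):=\frac12e^{(x^2-B^2)/2}\mathrm{Leg}_m(x/B)$, where $\mathrm{Leg}_m$ is the Legendre polynomial. Rodrigues' formula gives
\[
\Delta_g(t)=e^{-(B^2+t^2)/2}\frac{(Bt)^m}{2^{m+2}m!}\int_{-1}^1e^{Btx}(1-x^2)^mdx .
\]
The integral lies between $2/(m+1)$ and $2e^{B|t|}$, so $d(P)\ge C^{-m}m^{-m/2}$.

In both cases $\|\mathbf\Delta\|_2\lessapprox e^{-\gamma\ell m}$. We claim that, with probability tending to one,
\[
\Sigma+\delta\,\Id\ \succeq\ n\,e^{-2\gamma\ell(1+8\eta)m_*}\,\Id .
\]
If $\delta\ge e^{-2\gamma\ell M}$, this is immediate from \eqref{eq:mstar}. Otherwise $M\le m_*$, and Lemma~\ref{lem:var}(i) with $r=\lceil M+\eta m_*\rceil$ gives $\Sigma\succeq e^{-2\gamma\ell(M+8\eta m_*)}\Id$. By \eqref{eq:mstar}, this is the claim.

The quantity in \eqref{eq:nc} is therefore $\lessapprox e^{-2\gamma\eta\ell m_*}$, which tends to zero. Hence $\log(1/\rho_n)$ is at most $(1+9\eta+o(1))\kappa m_*$ when $\gamma=1/2$, and at most $(1+9\eta+o(1))\ell m_*/2$ when $\gamma=1$. Since $\eta$ is arbitrary and $d(P)\le\|\Delta\|_{\cH}$, both theorems are proved. \qed

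\subsection{Proof of Theorem~\ref{thm:test}}\label{app:test}
\begin{proof}
We take $\gamma=1/2$. The space $\cF$ is the tensor product of the analogous spaces for $X$, $Z$ and $Y$. With $k_i:=k_{\mathcal Z}(\cdot,Z_i)$, we can write
\[
u_i=\xi_i\otimes k_i\otimes\zeta_i,\qquad\widetilde u_i=(\xi_i-f_i)\otimes k_i\otimes(\zeta_i-g_i).
\]
Here $\xi_i,\zeta_i$ are the exact residuals, which have norm at most $2$ and are centered given $Z_i$. The terms $f_i,g_i$ are the regression errors at $Z_i$. By \eqref{eq:exp} and linearity of the smoother, the coordinates of $f_i$ are the errors for $\psi_\nu(X)$ divided by $\omega_\nu$. Thus $\E\|f_i\|^2\le\epsilon_X^2$, and likewise $\E\|g_i\|^2\le\epsilon_Y^2$.

The difference $\widetilde u_i-u_i$ has two cross terms, which are independent across $i$ and centered given the auxiliary sample. Its third term has norm at most $\|f_i\|\|g_i\|$. Using also $\sum_i\|f_i\|^2\|g_i\|^2\le(\sum_i\|f_i\|\|g_i\|)^2$, we obtain
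\[
\Big\|\frac1{\sqrt n}\sum_i(\widetilde u_i-u_i)\Big\|_{\cF}=O_P(n^{-c_0}),\qquad\frac1n\sum_i\|\widetilde u_i-u_i\|_{\cF}^2=O_P(n^{-2c_0}).
\]
Uniformly in $a$, estimation therefore changes $\sqrt n\,a^T\bS_n$ and $(a^T(\Sigma_n+\lambda\bK)a)^{1/2}$ by at most $O_P(n^{-c_0})(a^T\bK a)^{1/2}$. Let $T$ be the oracle statistic with ridge $\lambda\bK$. Since $\lambda\ge(\log n)^{-A}$, the variational formula \eqref{eq:var} for this ridge gives
\[
\widetilde T_n^{1/2}=\big(1+O_P(n^{-c_0/2})\big)\sqrt T+O_P(n^{-c_0/2}).
\]
Under $H_0$ we have $\E\bu_1=0$, and \eqref{eq:u4} gives $\|(\Sigma+\lambda\bK)^{-1/2}\bu_i\|_2\le4/\sqrt\lambda$. Lemma~\ref{lem:cal}, applied along any sequence of null laws, proves the level.

For the power, $\Sigma_n+\lambda\bK\preceq17\,\bK$. So \eqref{eq:pow} holds for $T$, with $\delta=0$ in the seminorm and $\sqrt{17}$ in place of $4$. We apply Proposition~\ref{prop:upper} with $m=M\ge(1+\eta)^{1/D}\log n/(2\kappa)$, and with its parameter small enough that the exponential term is at most $n^{-1/2}$. Since $\theta\le C(\log n)^{(D+1)/2}/\sqrt n$, the result follows.
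\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
\begin{proof}[Proof of (i)]
Appendix~\ref{app:upper} uses only that the $u_i$ are i.i.d.\ and satisfy \eqref{eq:u4}, so the upper bounds are unchanged.

For the lower bounds, let $W'\sim P_0$ and let $W$ have law $(1+g(x))\,dP_0$, with the same functions $g$. Put $\widetilde\varphi:=\varphi-\E_0\varphi$. Then $a^T\bu_1=\widetilde\varphi(W_1)-\widetilde\varphi(W_1')$, so that $a^T\Sigma a\ge\E_0\widetilde\varphi^2$ and $|a^T\bu_1|\le2\|\widetilde\varphi\|_{L^\infty(P_0)}$. The proof of Lemma~\ref{lem:var} applies with the variable $y$ omitted: we use a single difference in $x$, the derivative $\partial_x$, the operator $\mathcal A=t_x-\partial_{t_x}$ and the cutoff $b=B^2-x^2$. The witness again factorizes with the factor $\Delta_g$, and the rest of Appendix~\ref{app:lower} is identical.
\end{proof}

\begin{proof}[Proof of (ii)]
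We condition on the locations and on the unordered pairs $\{W_i,W_i'\}$, and use the sign representation of \citet{eaton}. Fix an ordering $(w_i,w_i')$ of each pair, and let $\varepsilon_i=\pm1$ record the observed order, with a fair sign in case of a tie. These signs are conditionally independent. We have $T_n=\varepsilon^T\Pi\varepsilon$, where $\Pi$ is the orthogonal projection onto the span of the $J$ vectors $(k(t_j,w_i)-k(t_j,w_i'))_{i\le n}$.

Under the null hypothesis the signs are fair. Then $T_n$ has conditional mean at most $J$ and conditional variance at most $2J$, and Chebyshev's inequality gives the level.

Now let $f:=p-p'$ and $\varrho:=\|f\|_{L^2}$. For $a\ne0$, the function $\varphi(w)-\varphi(w')$ is analytic and not identically zero. Since $J\le n$, the projection $\Pi$ has rank $J$ almost surely. Let $\bar\varepsilon$ be the conditional mean of $\varepsilon$. The bounds on the densities and the interpolation inequality for H\"older functions give
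\[
\max_i|\bar\varepsilon_i|\le C\|f\|_\infty\le C\varrho^{2s/(2s+D)} .
\]
Conditionally, $T_n$ therefore has mean at least $J+\|\Pi\bar\varepsilon\|_2^2-CJ\varrho^{4s/(2s+D)}$, and variance at most $C(J+\|\Pi\bar\varepsilon\|_2^2)$.

We next approximate $f$ by the features. Let $r$ be the largest integer with $N_r\le J$, so that $r$ has order $n^{2/(4s+D)}$. By Jackson's theorem and (P1), there is $q\in\cQ_{\lfloor r/4\rfloor}$ with $\|q\|_2\le C^r$ and $|f-q\,e^{-\|w\|_2^2/2}|\le Cr^{-s}$ on the cube. Apply Proposition~\ref{prop:vdm}(a) with $\eta=1/2$ to the first $N_r$ locations. With probability tending to one, it gives $a'$ such that
\[
\sum_ja_j't_j^\nu=\nu!\,q_\nu\quad\text{for all }|\nu|\le r^-,\qquad\|a'\|_2\le r^{r/4+o(r)} .
\]
Let $\varphi:=\sum_ja_j'e^{\|t_j\|_2^2/2}k(t_j,\cdot)$. By the second expansion in \eqref{eq:exp}, $\varphi$ differs from $q\,e^{-\|w\|_2^2/2}$ on the cube by at most $\|a'\|_2\,r^{-r/2+o(r)}$. Hence $|\varphi-f|\le Cr^{-s}$ on the cube. For $C_1$ large, $\int\varphi f\ge\varrho^2/2$, and the $L^2$ norm of $\varphi$ on the cube is at most $2\varrho$.

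The vector $b:=(\varphi(w_i)-\varphi(w_i'))_{i\le n}$ lies in the range of $\Pi$. Given only the locations, $b^T\bar\varepsilon$ has mean $n\int\varphi f\ge n\varrho^2/2$ and variance at most $\E\|b\|_2^2\le Cn\varrho^2$. Since $n\varrho^2\to\infty$, with probability at least $1-\beta/2$ we have
\[
\|\Pi\bar\varepsilon\|_2^2\ge\frac{(b^T\bar\varepsilon)^2}{\|b\|_2^2}\ge c\,n\varrho^2 .
\]
Finally, $\sqrt J\le CC_1^{-2}n\varrho^2$. The condition $s\ge D/2$ is equivalent to $4sD\le(4s-D)(2s+D)$, which gives $J\varrho^{4s/(2s+D)}\le CC_1^{-2D/(2s+D)}n\varrho^2$. For $C_1$ large, Chebyshev's inequality then shows that the test rejects with probability at least $1-\beta$.
\end{proof}

\end{document}
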